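# THE JACKKNIFE, THE BOOTSTRAP, AND THE CHOSEN MODEL: A LOWER BOUND FOR ASSESSING REPLICABILITY IN FORWARD LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

A selection rule chooses a model from $n$ patients. Would an independent study of the same size choose it again? Call the chance that it would the replication probability. We ask how many spare patients, $d$, are needed merely to tell a replication probability above $1-\epsilon$ from one below $\epsilon$. As $n\to\infty$ and then $\epsilon\to0$, the worst-case answer has order $n/\log^2(1/\epsilon)$.

When $d$ is of smaller order, no procedure improves on a coin toss in the worst case. This happens for forward logistic regression with sufficiently many independent normal covariates. The model may be the list of variables in order of entry, at any significance level, or the set of variables, at a Bonferroni level. When $d$ is of larger order, and $\log(1/\epsilon)\le d\le n$, the delete-$d$ jackknife succeeds for every distribution and every symmetric rule with finitely many models.

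**Key Words:** Variable selection, replicability, bootstrap, delete-$d$ jackknife, forward logistic regression, minimax lower bound.

## Table of Contents

I. Introduction
II. Definitions
III. A Lower Bound for Forward Logistic Regression
IV. The Performance of the Delete-$d$ Jackknife
V. Two More Examples
VI. The Number of Variables
VII. Some Remarks About the Bootstrap
Appendix
References

## I. Introduction

A variable selection rule returns a list of variables, and the list tends to be read as a scientific finding. In the chronic hepatitis study analyzed by Gong (1982, 1986), forward logistic regression on 155 patients picked albumin, spiders, bilirubin, and sex. The last chapter of her report asks whether a repetition of the study would lead to a similar list. She reran the selection on bootstrap samples, found that the lists varied widely (her Display 18), and proposed the bootstrap as a way to learn about the variability of the model. We study how far this proposal can be carried, by the bootstrap or by any other method.

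Let $\Pi$ be the probability that $n$ new patients would give the model already chosen. The least we could ask is to distinguish $\Pi\ge1-\epsilon$ from $\Pi\le\epsilon$. With $n$ spare patients this is easy, since we can repeat the study. With none, it is easy for a single significance test, where a small $\Pi$ leaves the statistic close to its cutoff. One might therefore expect so coarse a question to need no spare patients at all.

This expectation is wrong. Let $n\to\infty$ and then $\epsilon\to0$, and suppose the number $p$ of variables satisfies $\log p\gg\log^3(1/\epsilon)$. We construct two families of logistic models, one with $\Pi\ge1-\epsilon$ and one with $\Pi\le\epsilon$, each with high probability. They cannot be told apart from $n+d$ patients if

$$d\ll n/\log^2(1/\epsilon).$$

The rule is the one Gong studied. The result holds at any level $\alpha$ if the model is the ordered list of variables, and at $\alpha\le\epsilon/(2p)$ if it is the unordered set. Conversely, if $n/\log^2(1/\epsilon)\ll d\le n$, it is enough to count how many subsamples of size $n$ return the chosen model. This holds for every distribution and every symmetric rule with finitely many models.

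Efron and Gong (1983) noted that there was no theory for reading the bootstrap lists. Sauerbrei and Schumacher (1992) developed them into a model-building procedure. The guarantees of Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) concern half-samples, which correspond to $d=n$. Thakurta and Smith (2013) use agreement among subsamples to obtain privacy. Chase, Moran, and Yehudayoff (2023) and the preprint *Reproducibility in Feature Selection* (2026) study how replicable a rule can be made. Our question is whether the replicability of a given rule can be detected.

The closest impossibility results that we know are of two kinds. Leeb and Pötscher (2006) show that post-selection distributions cannot be estimated uniformly consistently in fixed dimension. Kim and Barber (2023) and Luo and Barber (2024) limit the power of black-box tests of stability under deletion of one observation. Neither kind prevents us from telling a probability near 0 from one near 1. Our bound does, although the rule and the parametric family are known.

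Chapter II gives definitions. The lower bound is in Chapter III and the upper bound in Chapter IV. Chapter V gives two further examples, in one of which the replicate models have no variable in common. Chapter VI shows, in the normal limit, that a large number of variables is needed for the lower bound. Chapter VII returns to the bootstrap.

## II. Definitions

Let $x_1,\dots,x_N$ be iid from $F$, where $N=n+d$. The first $n$ observations are the training sample, and the other $d$ are spare. A *selection rule* $M$ is a symmetric measurable function of $n$ observations with finitely many values, called models. Define

$$\pi(A)=P_F\{M(x_1,\dots,x_n)=A\},\qquad \Pi=\pi\big(M(x_1,\dots,x_n)\big).$$

Like Gong's excess error, the *replication probability* $\Pi$ is random. It refers to the model that the experimenter actually obtained.

A *verdict* $D$ is a possibly randomized function of all $N$ observations, with values "stable" and "unstable". For $w,h\ge1$, its error is

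$$\operatorname{err}(D,F)=P_F\{D=\text{unstable},\ \Pi\ge1-e^{-w}\}+P_F\{D=\text{stable},\ \Pi\le e^{-h}\}.$$

A coin toss has error at most $1/2$. Chapter I described the case $w=h=\log(1/\epsilon)$.

Let $\hat\Pi_{\rm jack}$ be the proportion of the $\binom Nn$ subsamples of size $n$ that give the same model as the training sample. This is the resampling plan of the delete-$d$ jackknife (Shao and Wu, 1989). The verdict $D_{\rm jack}$ is "stable" when

$$\hat\Pi_{\rm jack}\ge1-we^{-w}.$$

In the logistic setting $x_i=(t_i,y_i)$, with $t_i$ a row vector of $p$ covariates and $y_i$ binary. Following Gong, we call the following selection procedure *Gregory's rule*. Every test is a two-sided Rao score test at level $\alpha$, in a logistic model with an intercept.

(A) Test each variable alone, and discard those that are not significant.

(B) Starting from no variables, repeatedly add the survivor that is most significant given those already added. Stop when none is significant.

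Gong took $\alpha=0.05$. Ties and nonexistent estimates may be handled by any symmetric convention. The output can be reported as the *set* of chosen variables or as the *list* in order of entry. It can also be reported as the *full record*, which adds to the list the survivors of (A) and the signs of the statistics with which variables survived or entered.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $c=\Phi^{-1}(1-\alpha/2)$, and TV for total variation distance. We use the standard bounds

$$u\Phi(-u)\le\phi(u)\le2u\Phi(-u)\quad(u\ge1),\tag{2.1}$$

$$\Phi(-u-\delta)\le e^{-u\delta-\delta^2/2}\,\Phi(-u)\quad(u,\delta\ge0).\tag{2.2}$$

## III. A Lower Bound for Forward Logistic Regression

We first describe the idea informally. Suppose the rule makes many decisions, each based on a statistic whose mean lies at distance $\mu$ from a cutoff, and suppose the chance that any statistic crosses is $e^{-w}$. The statistics then crowd toward the cutoff from both sides, leaving an empty band of width about $w/\mu$. With $d=\gamma n$ spare patients the band widens by about $\gamma\mu$. The best choice of $\mu$ makes the width about $\sqrt{\gamma w}$.

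Now plant some weak statistics, each crossing with probability $e^{-h}$, in such number that a few do cross. These overshoot by about $1/\sqrt h$. If $\gamma wh$ is small, they clear the band and are lost in the crowd on the other side.

To make this precise, define two priors for $\nu\in\mathbb R^m$. Under *prior 0*, every $|\nu_j|$ equals $\mu$. Under *prior 1*, a uniformly chosen set of $K$ coordinates, called weak, have $|\nu_j|=b$, and the rest have $|\nu_j|=\mu$. In both, the signs are independent and fair.

The first lemma uses the truncated second moment method of sparse detection (Ingster, 1997; see also Carpentier and Verzelen, 2019). We apply it at the boundary of exact recovery, for which see Butucea et al. (2018).

**Lemma 1.** *Let $P_0,P_1$ be the marginal laws of $V\sim N(\nu,I_m)$ under the two priors. Suppose $0\le4b\le\mu$ and $\mu,\delta>0$, and put*

$$\rho=2\delta\phi(b)e^{b\delta},\qquad J=\frac{32K^2\phi(b)^2e^{-\mu\delta/2}}{m\mu\phi(\mu)}.$$

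*If $\rho\le1/2$, then $\operatorname{TV}(P_0,P_1)\le K\rho+(e^J-1)^{1/2}$.*

**Proof of Lemma 1.** Let $g_a(u)=\frac12[\phi(u-a)+\phi(u+a)]$. Since $g_b(u)\le\phi(|u|-b)\le\phi(b)e^{b|u|}$, the density $g_b$ gives $[-\delta,\delta]$ mass at most $\rho$. Let $\tilde g\le2g_b$ be $g_b$ conditioned on $|u|>\delta$. Using $\tilde g$ for the weak coordinates changes $P_1$ into a law $\tilde P$ with $\operatorname{TV}(P_1,\tilde P)\le K\rho$. Also,

$$1\le I:=\int\frac{\tilde g^2}{g_\mu}\le16\int_\delta^\infty\frac{\phi(u-b)^2}{\phi(u-\mu)}\,du=\frac{16\phi(b)^2}{\phi(\mu)}\int_\delta^\infty e^{-(\mu-2b)u-u^2/2}\,du\le\frac{mJ}{K^2}.$$

If $S,S'$ are independent uniform $K$-subsets of $\{1,\dots,m\}$, then

$$E_0\Big(\frac{d\tilde P}{dP_0}\Big)^2=E\,I^{|S\cap S'|}=\sum_k(I-1)^kE\binom{|S\cap S'|}{k}\le\sum_k(I-1)^k\binom Kk\Big(\frac Km\Big)^k\le e^J.$$

The Cauchy–Schwarz inequality gives $\operatorname{TV}(\tilde P,P_0)\le(e^J-1)^{1/2}$. ∎

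We next pass from patients to normal vectors. For a nonsingular correlation matrix $\Sigma$ and $\theta\in\mathbb R^p$, let $F_{\theta,n}$ be the distribution with

$$t\sim N(0,\Sigma),\qquad\operatorname{logit}P(y=1\mid t)=2t\Sigma^{-1/2}\theta/\sqrt n.$$

Let $a_1,\dots,a_p$ be the columns of $\Sigma^{1/2}$. For $j\notin S$, let $a_{j|S}$ be the component of $a_j$ orthogonal to $\{a_k:k\in S\}$, scaled to unit length. The *normal version* of Gregory's rule observes $X\sim N(\theta,I_p)$. It uses $\langle a_{j|S},X\rangle$ as the statistic for adding $j$ to $S$, with critical values $\pm c$.

The following lemma is routine local asymptotic theory, and its proof is in the Appendix.

**Lemma 2.** *Fix $p,\Sigma,\alpha$ and $\gamma\ge0$. Let $d=\lfloor\gamma n\rfloor$ and $n\to\infty$.*

*(a) Under $F_{\theta,n}$, the probability of each full record converges to its probability in the normal version.*

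*(b) For two finitely supported priors on $\theta$, the distance TV between the marginal laws of the $N$ patients converges to that between the corresponding mixtures of $N(\sqrt{1+\gamma}\,\theta,I_p)$.*

**Proposition 1.** *Let $w,h,\gamma,p,\alpha$ vary so that $w\to\infty$, $h\to\infty$, $0\le\gamma\le1$, and*

$$wh\Big(\gamma+\frac{w}{\log p}\Big)\to0.\tag{3.1}$$

*Take $\Sigma=I$ and $d=\lfloor\gamma n\rfloor$. Let $M$ be either*

*(i) the set chosen by Gregory's rule, with $\alpha\le e^{-w}/(2p)$, or*

*(ii) its list or its full record, with any $\alpha\in(0,1)$.*

*Then*

$$\liminf_{n\to\infty}\ \inf_D\ \sup_\theta\ \operatorname{err}(D,F_{\theta,n})\longrightarrow\tfrac12.$$

**Proof of Proposition 1.** All inequalities are for parameters far enough along the sequence. Define $m,\mu,b$ by

$$m=\lfloor\min(p/2,\ e^{w/\gamma})\rfloor,\qquad\Phi(-\mu)=\frac{e^{-w}}{4m},\qquad\Phi(-b)=\frac{e^{-h}}4,$$

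where $e^{w/0}=\infty$. Then $\gamma\log m\le w$, and (3.1) gives $w^2h/\log m\to0$. It follows that $\mu^2\sim2\log m$ and $b^2\sim2h$. Hence $\gamma\mu^2/2\le2w$, and

$$\lambda:=\big(\mu/(bw)\big)^{1/2}\to\infty.$$

Put $K=\lceil\lambda/\Phi(-b)\rceil$. Since $h+\log\lambda=o(\log m)$, we have $K\le m$. Also $4\le4b\le\mu$.

*The priors cannot be distinguished.* Let $r=\sqrt{1+\gamma}$. By (2.1),

$$K\phi(rb)\le K\phi(b)\le4\lambda b,\qquad m\phi(r\mu)=m\phi(\mu)e^{-\gamma\mu^2/2}\ge\mu e^{-3w}/4.$$

Apply Lemma 1 with $r\mu,rb$ in place of $\mu,b$, and with $\delta=6w/\mu$. We get

$$K\rho\le48\lambda^{-1}e^{6r/\lambda^2}\to0,\qquad J\le2048\lambda^2b^2/\mu^2\to0.$$

So the distance between the two mixtures of $N(r\nu,I_m)$ tends to zero. In both cases below, $\theta$ is a fixed vector plus an isometric linear image of $\nu$. The mixtures of $N(r\theta,I_p)$ are therefore at this same distance.

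*Case (i).* Take $\theta_j=c+\nu_j$ for $j\le m$, and $\theta_j=0$ otherwise. The bound on $\alpha$ gives $c\ge\mu$. Because $\Sigma=I$, the normal version chooses $\{j:|X_j|>c\}$.

Say that $j\le m$ *deviates* if it is chosen although $\nu_j<0$, or omitted although $\nu_j>0$. With $u=|\nu_j|$, the respective probabilities are $\Phi(-u)+\Phi(u-2c)$ and $\Phi(-u)-\Phi(-u-2c)$. By $u\le c$ and (2.2), both lie between $\frac12\Phi(-u)$ and $2\Phi(-u)$. Deviations are independent. We conclude:

- For each $\theta$ in the support of prior 0, one model has probability at least $1-2m\Phi(-\mu)-(p-m)\alpha>1-e^{-w}$.
- For each $\theta$ in the support of prior 1, every model in which a weak coordinate deviates has probability at most $2\Phi(-b)<e^{-h}$. These models have total probability greater than $1-e^{-\lambda/2}$.

*Case (ii).* Take $\theta_{2j-1}=Gj+\nu_j/\sqrt2$ and $\theta_{2j}=Gj-\nu_j/\sqrt2$ for $j\le m$, and $\theta_k=Gk$ for $k>2m$. Let $G\to\infty$. With probability tending to one, all variables survive and enter with positive signs, and only the order within pairs is in doubt. That order is given by the signs of the independent variables

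$$V_j=(X_{2j-1}-X_{2j})/\sqrt2\sim N(\nu_j,1).$$

Say that $j$ deviates if $V_j\nu_j<0$, which has probability $\Phi(-|\nu_j|)$. For a sufficiently large fixed $G$, the strict bounds $1-e^{-w}$, $e^{-h}$ and $1-e^{-\lambda/2}$ of case (i) hold again.

*Conclusion.* The priors have finite support, so Lemma 2(a) carries these strict inequalities to all large $n$. Let $Q_0,Q_1$ be the marginal laws of the patients. Averaging the error of any verdict over each prior gives

$$2\sup_\theta\operatorname{err}(D,F_{\theta,n})\ge Q_0\{D=\text{unstable}\}+Q_1\{D=\text{stable}\}-e^{-w}-e^{-\lambda/2}.$$

The first two terms sum to at least $1-\operatorname{TV}(Q_0,Q_1)$, and Lemma 2(b) completes the lower bound. A coin toss gives the upper bound. ∎

The proposition also covers estimation. Given an estimate $\hat\Pi\in[0,1]$, say "stable" with probability $\hat\Pi$. This verdict has error at most $E|\hat\Pi-\Pi|+e^{-w}+e^{-h}$. In the setting of Proposition 1, therefore, no estimate has asymptotically smaller worst-case absolute error than the constant $1/2$.

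## IV. The Performance of the Delete-$d$ Jackknife

In this chapter $M$ and $F$ are arbitrary, and nothing is asymptotic. We assume

$$w\ge48,\qquad h\ge16,\qquad w\le d\le n,\tag{4.1}$$

and put $\gamma=d/n$ and $\tau=we^{-w}$.

Collect the models with $\pi(A)\le e^{-h}$ into groups, closing a group as soon as its probability reaches $e^{-h}$. This gives $L\le e^h+1$ groups, each of probability at most $2e^{-h}$. Let $B_k$ be the event that a proportion at least $1-\tau$ of the $n$-subsamples give a model in group $k$. These events are disjoint, and Markov's inequality gives

$$P(B_k)\le4e^{-h}.\tag{4.2}$$

Discard those of probability zero. Our task is to bound $\zeta=\sum_kP(B_k)$. We show that the $B_k$ are well separated, and then that many small separated sets cannot fill much of a product space.

Let $E_i$ denote integration over $x_i$, and define

$$T_s=\prod_{i=1}^N\big(e^{-s}+(1-e^{-s})E_i\big).$$

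Thus $T_s$ replaces each patient by a fresh one, independently with probability $1-e^{-s}$. These operators are self-adjoint, and $T_sT_{s'}=T_{s+s'}$. Write

$$g_k=T_s1_{B_k},\qquad\bar g=\sum_kg_k-\max_kg_k,\qquad s_0=\gamma/32.$$

**Lemma 3.** *For $0\le s\le s_0$, we have $E\bar g\le\sqrt{3\tau}$.*

**Proof of Lemma 3.** Obtain $x'$ from $x=(x_1,\dots,x_N)$ by the replacements of $T_{2s}$. Since $\bar g^2\le\bar g\sum_kg_k\le\sum_{k\ne l}g_kg_l$,

$$E\bar g^2\le\sum_{k\ne l}P\{x\in B_k,\ x'\in B_l\}.\tag{4.3}$$

Because $2sN\le d/8$, the probability of $d$ or more replacements is at most

$$\binom Nd(2s)^d\le(e/8)^d\le e^{-d}\le\tau.$$

Given that there are fewer, choose $n$ of the unreplaced positions at random. The chosen set of positions is uniform. It is independent of $x$, and it is also independent of $x'$.

The two samples give the same model on these positions. If $x\in B_k$ and $x'\in B_l$ with $k\ne l$, this model lies outside group $k$ or outside group $l$. The subsample is then among the exceptional proportion, at most $\tau$, for $x$ or for $x'$. So (4.3) is at most $3\tau$. ∎

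For $Y\ge0$, put $\operatorname{Ent}Y=EY\log Y-EY\log EY$. We use the subadditivity of entropy: for a function of independent variables, $\operatorname{Ent}Y\le\sum_iE\operatorname{Ent}_iY$, where $\operatorname{Ent}_i$ is computed with $E_i$ (Boucheron, Lugosi, and Massart, 2013, Theorem 4.10).

Mossel, Oleszkiewicz, and Sen (2013) integrate an entropy inequality along $T_s$ to bound from below the chance of passing between two sets. We use their device with different functions, chosen to gain the factor $h$ from the smallness of the sets. Define

$$f(u)=(\operatorname{arsinh}\sqrt u)^2,\qquad\Psi(u)=\log(1+u)+u\log(1+1/u),$$

with $\Psi(0)=0$. Both are increasing, $f(u)\le u$, and

$$\frac{f'(u)^2}{f(u)}=\frac1{u(1+u)}=-\Psi''(u).\tag{4.4}$$

**Lemma 4.** *Let $z\ge0$ be bounded with $Ez>0$, and let $z_s=T_sz$. Then*

$$\int_0^{s_0}\operatorname{Ent}f(z_s)\,ds\le E\Psi(z_{s_0}).$$

**Proof of Lemma 4.** At $u=\sinh^2a$ we have $f'(u)=2a/\sinh2a$. So $f'$ and $f'/f$ are both decreasing. For $0<u_1<u_2$, Chebyshev's integral inequality and (4.4) give

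$$\int_{u_1}^{u_2}f'\cdot\int_{u_1}^{u_2}\frac{f'}f\le(u_2-u_1)\int_{u_1}^{u_2}\frac{f'^2}f=(u_2-u_1)\big(\Psi'(u_1)-\Psi'(u_2)\big).$$

A covariance is half the expected product of the differences between two independent copies. Jensen's inequality followed by the last display therefore gives

$$\operatorname{Ent}_if(z_s)\le\operatorname{Cov}_i\big(f(z_s),\log f(z_s)\big)\le-\operatorname{Cov}_i\big(z_s,\Psi'(z_s)\big).$$

For $s>0$, the function $z_s$ is bounded and is at least $(1-e^{-s})^NEz$, so we may differentiate under the expectation. Since $\partial_sz_s=\sum_i(E_iz_s-z_s)$,

$$\partial_sE\Psi(z_s)=-\sum_iE\operatorname{Cov}_i\big(z_s,\Psi'(z_s)\big)\ge\operatorname{Ent}f(z_s).$$

Integrate, and use $\Psi\ge0$. ∎

**Proposition 2.** *There is an absolute constant $C$ such that, under (4.1), for every selection rule $M$ and every $F$,*

$$\operatorname{err}(D_{\rm jack},F)\le C\Big(\frac1{\gamma wh}+\frac{e^{-w/3}}\gamma+\frac1w+e^{-h/2}\Big).$$

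**Proof of Proposition 2.** At most one model has probability $1-e^{-w}$ or more. The proportion of subsamples that miss it has mean at most $e^{-w}$. By Markov's inequality, the first term of the error is at most $1/w$. The second term is at most $\zeta$.

Put $v=w/12\ge4$ and $\xi=e^v\sqrt{3\tau}$. Since $w\ge48$, we have $\xi\le e^{-w/3}$. We apply Lemma 4 to each function $e^v1_{B_k}$.

*An upper bound for the entropies.* Consider $\sum_k\Psi(e^vg_k)$ at time $s_0$. Its largest term is at most $1+\log(1+e^v)\le v+2$. By Lemma 3 and the concavity of $\Psi$, the other terms have expected sum at most

$$L\Psi(\xi/L)\le\xi+\xi\log(1+L)+\xi\log(1/\xi)\le3+\xi h.$$

Hence there is an $s\in(0,s_0]$ at which the functions $Y_k=f(e^vg_k)$ satisfy

$$\sum_k\operatorname{Ent}Y_k\le(v+5+\xi h)/s_0.\tag{4.5}$$

Fix this $s$.

*A lower bound for the entropies.* Separating the largest term again,

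$$\sum_kEY_k\le f(e^v)+\xi\le(v/2+1)^2+1\le v^2.$$

Call $k$ *heavy* if $EY_k>v^2e^{-h/2}$, and *light* otherwise. There are at most $e^{h/2}$ heavy indices. By (4.2), they contribute at most $4e^{-h/2}$ to $\zeta$.

On the event $B_k^+=\{g_k\ge e^{-v/2}\}$ we have $Y_k\ge v^2/16$. The integrand in

$$\operatorname{Ent}Y_k=E\big[Y_k\log(Y_k/EY_k)-Y_k+EY_k\big]$$

is nonnegative. Restricting it to $B_k^+$ gives, for light $k$,

$$\operatorname{Ent}Y_k\ge\frac{v^2}{16}\Big(\frac h2-\log16-1\Big)P(B_k^+)\ge\frac{v^2h}{64}P(B_k^+).\tag{4.6}$$

Finally,

$$P(B_k)=Eg_k\le P(B_k^+)+E[g_k;\ g_k<e^{-v/2}],$$

and the last terms sum over $k$ to at most $e^{-v/2}+E\bar g$. Combining this with (4.5), (4.6), and Lemma 3,

$$\zeta\le4e^{-h/2}+e^{-v/2}+\sqrt{3\tau}+\frac{64(v+5+\xi h)}{s_0v^2h}.$$

Substitute $v=w/12$, $s_0=\gamma/32$, and $\xi\le e^{-w/3}$. ∎

When $w,h\to\infty$ with $wh\le e^{w/3}$, Propositions 1 and 2 match. The worst-case number of spare patients has order $n/(wh)$. Taking $w=h=\log(1/\epsilon)$ gives the result of Chapter I.

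## V. Two More Examples

Gong asked about a similar model, not necessarily an identical one. In Chapter III, the replicate models may differ in only a few places. With correlated covariates, even the difference between identical and disjoint models can be undetectable.

**Proposition 3.** *For every $\epsilon>0$ there are $p$, a nonsingular $\Sigma$, and two finitely supported priors on $\theta$ with the following properties, for $\alpha=p^{-2}$, $d=0$, and all large $n$. The two marginal laws of the data are within $\epsilon$ in total variation. For every $\theta$ in the first support, with probability at least $1-\epsilon$, Gregory's rule chooses the same single variable in two independent studies. For every $\theta$ in the second support, with probability at least $1-\epsilon$, it chooses a single variable in each study, and the two are different.*

**Proof of Proposition 3.** Fix $K$ with $2^{-K}<\epsilon$. Use the priors of Chapter III with $b=0$ and $\mu=\sqrt{2\log m}$, and let $m\to\infty$. Then $m\phi(\mu)=\phi(0)$, so Lemma 1 with $\delta=1/\mu$ shows that the distance between the mixtures tends to zero. Also $m\Phi(-\mu)\to0$.

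Index $p=2^m$ variables by $\sigma\in\{-1,1\}^m$. Take orthonormal vectors $e_0,e_1,\dots,e_m$ and $(e_\sigma)$, and for $G\ge1$ put

$$u_\sigma=Ge_0+\sum_j\sigma_je_j+G^{-1}e_\sigma,\qquad\tilde\theta=\mu Ge_0+\sum_j\nu_je_j.$$

The $u_\sigma$ are linearly independent and have equal lengths. Let $\Sigma$ be the Gram matrix of the vectors $a_\sigma=u_\sigma/|u_\sigma|$, and identify these vectors isometrically with the columns of $\Sigma^{1/2}$. Let $\theta$ and $X$ be the projections onto their span of $\tilde\theta$ and $\tilde X\sim N(\tilde\theta,I)$. Projection does not increase total variation.

Choose $G$ sufficiently large for each $m$. With probability tending to one, every variable survives (A), and the first to enter is $\hat\sigma$, where $\hat\sigma_j=\operatorname{sign}\langle e_j,\tilde X\rangle$. With probability tending to one, $\hat\sigma$ is also among the at most $2^K$ patterns that agree with the signs of the nonzero $\nu_j$.

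For each such pattern $\sigma$,

$$|\tilde\theta-\mu u_\sigma|\le\mu\sqrt{K+1}=o(\sqrt{\log p}).$$

This bounds the absolute mean of every second-step statistic $\langle a_{\sigma'|\{\sigma\}},X\rangle$. Since $c\sim2\sqrt{\log p}$, the chance that any of these is significant is at most $2^Kp\cdot p^{-2+o(1)}\to0$. So the rule stops at $\hat\sigma$.

Given $\theta$, the pattern $\hat\sigma$ is asymptotically constant under prior 0, and asymptotically uniform on $2^K$ patterns under prior 1. Fix a large $m$ and apply Lemma 2. ∎

The covariates in this example are nearly collinear. It concerns which variable gets named, and says nothing against the quality of the predictions.

The second example shows that Proposition 2 needs some term like $e^{-w/3}/\gamma$, however large $h$ may be.

**Proposition 4.** *Let $w\to\infty$ and $\gamma>0$ with $\gamma e^w\to0$, let $h\ge1$ be arbitrary, and let $d=\lfloor\gamma n\rfloor$. Let $M$ be the set of distinct values in the training sample. On a sufficiently large finite alphabet, depending on $w,h,\gamma$,*

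$$\liminf_{n\to\infty}\ \inf_D\ \sup_F\ \operatorname{err}(D,F)\longrightarrow\tfrac12.$$

**Proof of Proposition 4.** Put $\mu=1/\gamma$, $m=e^{\mu-w}/2$, and $\omega=m(\mu+1)e^{-\mu-1}$. Both $m$ and $\omega$ tend to infinity. Put $\lambda=\omega^{1/4}$.

The alphabet is $\{0,1,\dots,H\}$. Under both priors, each nonzero letter is independently declared *common* with probability $m/H$, and then receives mass $\mu/n$. The other nonzero letters receive mass $0$ under the first prior and $\lambda/(Hn)$ under the second. The remaining mass goes to the letter $0$.

By symmetry, the numbers of nonzero letters seen exactly $k$ times, $k\ge1$, are sufficient for distinguishing the priors. Let $n\to\infty$ and then $H\to\infty$. These numbers converge jointly in law to independent Poisson variables, and so also in total variation, since the state space is countable. Under the first prior their means are $me^{-\mu-1}(\mu+1)^k/k!$. The second prior changes only the mean for $k=1$, from $\omega$ to $\omega+(1+\gamma)\lambda$. As $\lambda=o(\sqrt\omega)$, the distance between the two limits tends to zero.

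With probability tending to one there are fewer than $2m$ common letters. Under the first prior, for large $n$, one model then has probability greater than $1-2me^{-\mu}=1-e^{-w}$. Under the second prior, with limiting probability $1-e^{-\lambda}$, the training sample contains a nonzero letter that is not common. In that case $\Pi\le\lambda/H\le e^{-h}$, once $H$ is large. Conclude as in Proposition 1. ∎

We have not closed the gap between $e^w$ here and $e^{w/3}$ in Proposition 2. It matters only when $wh>e^{w/3}$, and so does not affect the case $w=h$.

## VI. The Number of Variables

Proposition 1 requires $\log p\gg w^2h$. We show that this order cannot be reduced for the full record in the normal version.

Suppose a rule based on $X\sim N(\theta,I)$ has *polyhedral cells*: up to null sets, each model is chosen on an intersection of at most $q$ open half-spaces. Forward selection is of this kind (Tibshirani et al., 2016). For Gregory's full record, the screening, each entry, and the stopping each impose at most $2p$ inequalities, so $q\le2p(p+2)$.

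Define the *margin* $\Delta$ to be the distance from $X$ to the complement of its cell. It is the smallest standardized amount by which any comparison was decided, and it needs no resampling.

**Proposition 5.** *For such a rule, let $w\ge1$, $h\ge16$, $\ell=(2\log q+w)^{1/2}$, and $\delta=w/(4\ell)$. For every $\theta$, the verdict "stable if $\Delta>\delta$" has error at most*

$$2e^{-w/2}+e^{-\delta\sqrt h}.$$

**Proof of Proposition 5.** Translate so that $\theta=0$. The first part adapts Nazarov's (2003) comparison of each face of a polyhedron with the region outside it.

Suppose the cell $A=\{x:\langle u_i,x\rangle<r_i\text{ for all }i\}$, with $|u_i|=1$, has probability at least $1-e^{-w}$. Let $W_i$ be the set of $x$ such that $i$ is the first maximizer of $\langle u_i,x\rangle-r_i$, this maximum is at least $-\delta$, and $\langle u_i,x\rangle\le\ell$.

Translation by $\delta u_i$ raises the $i$th expression by $\delta$ and the others by at most $\delta$. So the sets $W_i+\delta u_i$ are disjoint and lie outside $A$. On $W_i$, the translation divides the normal density by at most $e^{\delta\ell+\delta^2/2}$. Therefore

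$$P\{X\in A,\ \Delta\le\delta\}\le e^{\delta\ell+\delta^2/2}e^{-w}+q\Phi(-\ell)\le2e^{-w/2}.$$

Next let a cell $A$ have probability $\Phi(-u)\le e^{-h}$. By (2.1), $u\ge\sqrt h$. The Gaussian isoperimetric inequality (Borell, 1975) says that the $\delta$-neighborhood of a set of probability $\Phi(a)$ has probability at least $\Phi(a+\delta)$. The $\delta$-neighborhood of $A\cap\{\Delta>\delta\}$ lies in $A$. Hence, by (2.2),

$$P\{X\in A,\ \Delta>\delta\}\le\Phi(-u-\delta)\le e^{-\delta\sqrt h}P\{X\in A\}.\tag{6.1}$$

Sum over all such cells. ∎

For the full record, the error tends to zero when $w\to\infty$ and $w^2h/\log p\to\infty$, with no spare patients. This matches the second term of (3.1).

## VII. Some Remarks About the Bootstrap

A table such as Gong's Display 18 is a randomized function of the training sample. Proposition 1, with $d=0$, applies to every way of reading it and to any number of bootstrap replications.

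The table is nevertheless informative in one direction. In the normal version, a bootstrap sample is $X^*\sim N(X,I)$. Let $\hat\Pi_{\rm boot}$ be the conditional probability that it gives the same model as $X$. A polyhedral cell lies in a half-space whose boundary is at distance $\Delta$ from $X$, so $\hat\Pi_{\rm boot}\le\Phi(\Delta)$. Inequality (6.1) holds for every $\delta>0$. For $h\ge16$ it gives, in any dimension,

$$P\{\hat\Pi_{\rm boot}>\Phi(\delta),\ \Pi\le e^{-h}\}\le e^{-\delta\sqrt h}.$$

Thus a full record seldom wins a clear majority of the bootstrap samples while having a very small replication probability.

The converse fails. Take $\Sigma=I$, $\theta=0$, and $\alpha=p^{-3/2}$. The empty model is chosen with probability at least $1-p^{-1/2}$. But the $X_j^*$ are unconditionally independent $N(0,2)$, and each exceeds $c$ in absolute value with probability $p^{-3/4+o(1)}$. As $p\to\infty$, we get $\Pi\to1$ and $\hat\Pi_{\rm boot}\to0$ in probability. This inflation of bootstrap test statistics is well known (Janitza, Binder, and Boulesteix, 2016). Proposition 1 shows that no correction for it can be reliable uniformly in $p$ and $\theta$.

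None of this disputes Gong's reading of the hepatitis data, where $p=19$. Our examples use very many variables, and Proposition 1 does not cover the unordered set at $\alpha=0.05$. They show that a method meant to answer her question in general needs more patients than the rule itself used. Proposition 2 shows that, when the two alternatives are extreme, a small fraction more is enough.

## Appendix

**Proof of Lemma 2.** First let $\theta=0$. Put $\chi_i=(1,\ t_i\Sigma^{-1/2})'$. Let $\Lambda_n(\psi)$ be the log likelihood ratio of the training sample when the logits are $2\psi'\chi_i/\sqrt n$, where $\psi\in\mathbb R^{p+1}$.

This function is concave. Its gradient at zero is

$$Z_n=\frac2{\sqrt n}\sum_{i=1}^n\chi_i\big(y_i-\tfrac12\big),$$

which converges in law to $N(0,I)$. Its Hessian at zero is $-n^{-1}\sum\chi_i\chi_i'$, which tends to $-I$. Its third derivatives are bounded by a constant times $n^{-3/2}\sum|\chi_i|^3=o_P(1)$. So

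$$\Lambda_n(\psi)=\psi'Z_n-\tfrac12|\psi|^2+o_P(1),\tag{A.1}$$

uniformly on compact sets, together with the first two derivatives.

The logistic model with variables $S$ corresponds to the subspace $\mathbb R\times\operatorname{span}\{a_k:k\in S\}$. By (A.1) and concavity, its maximum likelihood estimate exists with probability tending to one. It equals the projection of $Z_n$ onto this subspace, up to $o_P(1)$. At that point the gradient is the residual of $Z_n$ and the information is $I$, again up to $o_P(1)$. If $X_n$ denotes the last $p$ coordinates of $Z_n$, the signed root of Rao's statistic for adding $j$ is therefore

$$\langle a_{j|S},X_n\rangle+o_P(1).$$

By (A.1) and Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), these remainders stay $o_P(1)$ under $F_{\theta,n}$, and $X_n$ then converges in law to $N(\theta,I)$. The full record is determined by finitely many comparisons among the statistics, their negatives, and $c$. Since $\Sigma$ is nonsingular, $a_{j|S}\ne\pm a_{k|S}$ for $j\ne k$, so the limit has no ties almost surely. The continuous mapping theorem gives (a).

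For (b), apply (A.1) to all $N$ patients, and put $r=\sqrt{1+\gamma}$. Under $\theta=0$, the likelihood ratios at finitely many values of $\theta$ converge jointly in law to $\exp(r\theta'X-r^2|\theta|^2/2)$, where $X\sim N(0,I)$. They and their limits are nonnegative with mean one, so they are uniformly integrable. The distance between the two mixtures is half the expected absolute value of a fixed linear combination of these ratios, and therefore converges. ∎
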